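# Classification with Minor-Free Bayesian Nets under Slightly Selective Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian network is asked for the class of an instance with missing attributes. The two usual models of the missingness process, *missing at random* (MAR) and near-ignorance, both lead to hard problems even on planar structures. We study the models in between, where changing one missing value changes the probability of the observation by a factor of at most $e^\gamma$. The case $\gamma=0$ is MAR. We assume a positive network in which each missing attribute has boundedly many states and a bounded effect on the log-probability.

We prove that, for every fixed $\gamma>0$, an undominated class can be found in randomized polynomial time whenever the moral graph, restricted to the missing attributes, excludes a fixed minor. Neither the treewidth nor the Markov blanket of the class needs to be bounded. On these networks, every traditional classification that survives some fixed small violation of MAR can therefore be computed efficiently. Unless NP = RP, the result fails for $\gamma=0$, and it fails if no minor is excluded. When the graph has polynomial growth instead, we give a deterministic algorithm for the whole set of undominated classes, up to any fixed tolerance on $\gamma$, in nearly linear time per pair of classes.

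*Key words:* Bayesian networks, missing data, credal classification, conservative updating rule, graph minors, Gibbs sampling.

## 1 Introduction

An expert system based on a Bayesian network is usually queried when only some attributes are known. What it should conclude depends on the process that hid the others. If the process is MAR [1], the missing attributes are summed out. If almost nothing is known about it, the *conservative updating rule* (CUR) of de Cooman and Zaffalon [2] considers all the completions of the evidence and returns the undominated classes.

Antonucci and Zaffalon [3] investigated the limits of efficient computation for CUR. They proved NP-hardness, and gave a linear-time algorithm for the case in which a derived graph, the *s-network*, is a polyforest. They closed with the observation that motivates the present work. Since CUR ignores everything outside the Markov blanket of the class, giving up MAR can make classification cheaper. Moreover, a robust classifier that returns a single class has solved the traditional problem too. CUR, however, gives up MAR entirely, and is often indeterminate. How much doubt about MAR is needed before classification becomes cheaper? And on which networks does this happen?

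Later work combined MAR and near-ignorance variable by variable [4]. This leads to inference in credal networks, which is NP-hard even on trees [5], and approximable when treewidth and numbers of states are bounded [6]. Under MAR, unbounded treewidth is likewise an obstacle to worst-case inference [7]. On planar and minor-free graphs one can approximate the logarithm of a partition function [8,9], but the error grows with the network and does not control a posterior probability.

We show that an arbitrarily small fixed doubt is enough, on structures far beyond bounded treewidth. Section 2 measures the doubt by a parameter $\gamma$, and introduces the bounds $q$ on the number of states and $\beta$ on the effect of a missing attribute. Section 3 proves the hardness results. Section 4 contains the main result: for fixed $q$, $\beta$ and $\gamma>0$, an undominated class can be found in randomized polynomial time if the graph of the missing attributes excludes a fixed minor. Unless NP = RP, this characterizes the tractable minor-closed families. The proof shows that a Gibbs sampler, whether or not it has mixed, soon approximates the exact posterior of a slightly selective process. Section 5 treats all the dominance tests, with a tolerance on $\gamma$, on graphs of polynomial growth. Comments and conclusions are in Sections 6 and 7, and most proofs are in Appendix A.

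Several ingredients come from elsewhere. The parameter $\gamma$ is a per-variable version of Rosenbaum's sensitivity parameter [10]. Formally it is a differential privacy constraint. Ghosh and Kleinberg [11] studied the resulting posterior bounds, obtaining a formula for positively affiliated distributions and an estimate for weakly dependent ones; we need neither assumption. Our sampler is blocking Gibbs sampling [12], with blocks taken from Baker's technique [13,14]. The entropy estimate for a chain that has not mixed follows Liu et al. [15]. Solving stable or slightly perturbed instances exactly is an established goal in optimization [16,17], including planar problems [18,19] and most probable explanations [20]. We know of no earlier result of this kind for posterior probabilities on planar or minor-free networks.

## 2 Setup

### 2.1 Bayesian Networks

We consider a Bayesian network with positive rational tables and a class variable $C$ with values in $\mathscr C$. The observed attributes have joint value $e$. The set $R$ of missing attributes has $n$ elements, each with at most $q$ states. Let $\mathscr X$ be the set of joint values of $R$, and put
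$$w_c(x):=p(c,e,x),\qquad \mu(x):=p(x\mid e).$$

For a real function $F$ on $\mathscr X$ and $v\in R$, let $\|F\|_v$ be the largest change of $F$ caused by changing $x_v$ alone. Define
$$\mathscr L(\gamma):=\{F:\|F\|_v\le\gamma\text{ for all }v\in R\}.$$
Throughout, $\beta\ge1$ is a given number such that $\log w_c\in\mathscr L(\beta)$ for every class. Then also $\log\mu\in\mathscr L(\beta)$. For instance, if all table entries are at least $p_0$ and each missing attribute has at most $s$ children, any $\beta\ge(s+1)\log(1/p_0)$ will do. We never require $\beta$ to be small.

### 2.2 Robust Classification

As in [2], the missingness process depends on the class only through the attributes. Suppose that, given the complete attributes $(e,x)$, it reports the incomplete observation $(e,*)$ with probability proportional to $e^{F(x)}$. Every $F$ arises in this way: report $(e,*)$ with probability $e^{F(x)-\max F}$, and report everything otherwise. By Bayes' rule, the posteriors of the missing attributes and of the class are
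$$\mu_F(x)\propto\mu(x)e^{F(x)},\qquad p_F(c)=\sum_x\mu_F(x)\,p(c\mid e,x).\tag{1}$$

**Definition 1** *The process is $\gamma$-selective if $F\in\mathscr L(\gamma)$. For two classes, let*
$$\Lambda_{c',c''}(\gamma):=\sup_{F\in\mathscr L(\gamma)}\log\frac{\sum_xw_{c'}(x)e^{F(x)}}{\sum_xw_{c''}(x)e^{F(x)}}.\tag{2}$$
*Class $c''$ dominates $c'$ at level $\gamma$ if $\Lambda_{c',c''}(\gamma)<0$. The set of undominated classes is denoted by $\mathscr U(\gamma)$.*

For finite $\gamma$ the supremum is attained. The set $\mathscr U(\gamma)$ grows with $\gamma$. It is the traditional classification at $\gamma=0$, and the CUR classification at $\gamma=\infty$. An example of a $\gamma$-selective process hides the attributes independently, each with a probability that varies by a factor of at most $e^\gamma$ with its own value.

### 2.3 The Graph of the Missing Attributes

Let $G$ be the moral graph restricted to $R$. Thus two missing attributes are adjacent if they occur in a common table. As in the s-networks of [3], paths through the class variable are cut, so $C$ may be a parent of every attribute at no cost. Unlike an s-network, $G$ extends beyond the Markov blanket, since distant variables matter when $\gamma$ is finite.

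A positive function on $\mathscr X$ is *local* if it is a product of functions of cliques of $G$. Each $w_c$ is local. For $S\subseteq R$, let $S^{[i]}$ be the set of nodes within distance $i$ of $S$, and let $\partial S:=S^{[1]}\setminus S$.

The graph is *$H$-minor-free* if $H$ cannot be obtained from it by deletions and edge contractions. Planar graphs, graphs of bounded genus and graphs of bounded treewidth all exclude a fixed minor. The graph has *growth at most $d$* if $|\{v\}^{[i]}|\le(i+1)^d$ for all $v$ and $i$. Grids of any fixed dimension have this property for a suitable $d$.

## 3 Hardness of Classification

The following theorem marks the limits of what can be expected. Part (c) assumes the randomized *Gap Exponential Time Hypothesis* (Gap-ETH) [21]. In its bounded-occurrence form, this says that no randomized algorithm running in time $2^{o(u)}$ distinguishes satisfiable 3SAT formulas on $u$ variables from those in which every assignment violates a certain constant fraction of the clauses.

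**Theorem 2** *The following hold already for two classes.*

*(a) There is a constant $\beta$ such that, unless NP = RP, no randomized polynomial algorithm finds a class in $\mathscr U(0)$ for $q=2$ and planar $G$ of degree at most four.*

*(b) For every finite $\gamma$ there is a constant $\beta$ such that, unless NP = RP, no randomized polynomial algorithm finds a class in $\mathscr U(\gamma)$ for $q=2$ and general $G$ of bounded degree.*

*(c) Under Gap-ETH, no algorithm finds a class in $\mathscr U(2\beta/m)$, given $m$, for $q=4$ and $G$ a grid, in time $2^{o(m)}$ times a polynomial in the input size and $\beta$.*

*(d) Testing CUR dominance is coNP-hard for $q=4$, constant $\beta$ and $G$ a grid.*

*Parts (a)–(c) remain true under the promise that one class has posterior at least $0.9$ for every process of the level considered.*

**Proof of Theorem 2** As in [3], let $C$ and the missing attributes be roots. Any positive factor can be inserted into $w_c$, up to scale, as the table of an observed binary child. Constant factors go into the prior of $C$. It is therefore enough to specify $w_{c'}$ and $w_{c''}$ up to a common constant.

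For (a), let $w_{c'}(x)=625^i100^{-j}$, where $i$ counts the nodes in state 1 and $j$ the edges joining two such nodes. By [9, Theorem 1], unless NP = RP, the sum $Z=\sum_xw_{c'}(x)$ has no fully polynomial randomized approximation scheme on planar graphs of degree at most four. Take $w_{c''}=z/2^n$. A classifier then compares $Z$ with $z$ correctly whenever they differ by a factor of at least 9. Trying powers of two for $z$ estimates $Z$ within a constant factor. Applying this to disjoint copies of $G$ gives the forbidden scheme.

For the other parts, take a system of constraints on $x$ in which each variable occurs at most $B$ times. Suppose that it is either satisfiable, or such that every $x$ violates at least $g$ constraints. For an even integer $\lambda$, set
$$w_{c'}(x)=2^{-\lambda\cdot\#\{\text{constraints violated by }x\}},\qquad w_{c''}(x)=2^{-\lambda g/2}.$$
We can take $\beta=B\lambda\log2$. A function in $\mathscr L(\gamma)$ varies by at most $\gamma n$. Hence the ratio in (2) is at least $2^{\lambda g/2}q^{-n}e^{-\gamma n}$ in the satisfiable case, and at most $2^{-\lambda g/2}$ otherwise. Provided that
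$$\tfrac12\lambda g\log2\ \ge\ n(\gamma+\log q)+3,\tag{3}$$
the promise holds and the undominated class reveals satisfiability.

For 3SAT with bounded occurrences, the distinction is NP-hard with $g=\Omega(n)$ [22,23]. A constant $\lambda$ then satisfies (3), which proves (b).

Now lay such a formula, with $u$ variables and $O(u)$ clauses, on a grid. Cell $(i,j)$ holds two bits $z_{ij}$ and $s_{ij}$. The constraints are
$$z_{ij}=z_{i,j+1},\qquad s_{ij}=s_{i-1,j}\vee[\text{value }z_{ij}\text{ of variable }i\text{ satisfies clause }j],\qquad s_{uj}=1,$$
with $s_{0j}:=0$. A satisfiable formula gives a satisfiable system. Conversely, the assignment in the first column satisfies each clause whose column, and whose variables' rows, contain no violation. Each violated constraint thus accounts for boundedly many clauses. So we may take $B=5$, $n=O(u^2)$ and $g=\Omega(u)$.

With $m=\lceil40n/g\rceil=O(u)$ and $\gamma=2\beta/m$, condition (3) holds for some $\lambda=O(u)$. This proves (c). With $\lambda=2$ and $g=1$, class $c''$ dominates $c'$ under CUR exactly when the formula is unsatisfiable. This proves (d). □

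## 4 Finding an Undominated Class

### 4.1 Sampling along Cutsets

Let $K_1,\dots,K_m$ be subsets of $R$. We freeze each in turn and redraw all the other missing attributes.

**Algorithm 1** *A procedure to draw a completion, given the sets $K_i$ and an integer $T$.*

```
1  draw x uniformly from X, and J uniformly from {1,...,T};
2  repeat J+1 times {
3      for i = 1,...,m {
4          redraw x outside K_i from mu, given the values on K_i; }}
5  return x;
```

In view of Theorem 2(a), the output cannot be expected to follow $\mu$ after polynomially many steps. It does, however, follow a posterior of the form (1).

**Theorem 3** *Suppose that every missing attribute belongs to at most $k<m$ of the sets $K_i$. Then there is $F\in\mathscr L(2k^2\beta/m)$ such that the law of the output of Algorithm 1 is within total variation distance*
$$\sqrt{\frac{mn\beta}{2T}}$$
*of $\mu_F$.*

The theorem makes no assumption on $G$. The structure is needed only to execute line 4 efficiently.

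### 4.2 Minor-Free Networks

We use the following result of Demaine, Hajiaghayi and Kawarabayashi [14]. For each graph $H$ there is a constant $c_H$ such that, for every $m\ge2$, the nodes of an $H$-minor-free graph can be partitioned in polynomial time into $m$ sets, the removal of any one of which leaves treewidth at most $c_Hm$. For planar graphs, one groups the breadth-first layers by their index modulo $m$.

**Theorem 4** *Fix $H$, and consider instances whose graph $G$ is $H$-minor-free. There are randomized algorithms for the following tasks, each succeeding with probability at least $1-\delta$.*

*(i) Given $m\ge2$ and $\varepsilon>0$, compute a mass function $\pi$ on $\mathscr C$ such that $\max_c|\pi(c)-p_F(c)|\le\varepsilon$ for some $F\in\mathscr L(2\beta/m)$. The time is $q^{O(m)}$ times a polynomial in the input size, $\beta$, $1/\varepsilon$ and $\log(1/\delta)$.*

*(ii) For fixed $q$, $\beta$ and $\gamma>0$, compute a class in $\mathscr U(\gamma)$. The time is polynomial in the input size and $\log(1/\delta)$.*

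Part (ii) involves no approximation. In particular, if $\mathscr U(\gamma)$ contains a single class, the algorithm returns the traditional class. By Theorem 2(c), the exponential dependence on $m$ in part (i) is necessary under Gap-ETH. Combining part (ii) with Theorem 2(b) gives a dichotomy.

**Corollary 5** *Assume NP ≠ RP, and let $\mathscr G$ be a minor-closed family of graphs. An undominated class can be found in randomized polynomial time for $G\in\mathscr G$, for all fixed $q$, $\beta$ and $\gamma>0$, if and only if $\mathscr G$ is not the family of all graphs.*

The class found in Theorem 4 can depend on arbitrarily distant evidence. As an example, take a complete ternary tree of Boolean variables rooted at $C$. Each node copies its parent with odds $e^2$ to 1, and all the leaves are observed to be true. Let $F\in\mathscr L(1)$.

Suppose that $C$ lies in a component of $s$ false nodes. Flipping this component repairs $2s+1$ arcs, so it multiplies the posterior weight by at least $e^{2(2s+1)-s}$. There are at most $8^s$ possible components of that size. Hence
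$$p_F(\text{false})\le\sum_{s\ge1}8^se^{-3s-2}<0.1.$$
Thus $\mathscr U(1)=\{\text{true}\}$ at every depth, and reversing the leaves reverses the answer. No procedure confined to a bounded neighborhood of $C$ can achieve Theorem 4.

## 5 Testing Dominance

Theorem 4 finds one undominated class, but does not tell whether there are others. For that we must estimate (2), which is a linear-fractional program with exponentially many variables. In this section $G$ has growth at most $d$. It need not exclude a minor, and the Markov blanket of $C$ may still contain every attribute.

Fix two classes and write
$$w:=w_{c''},\qquad f:=\log(w_{c'}/w_{c''}),\qquad\Lambda:=\Lambda_{c',c''}.$$
Let $a_v:=\|f\|_v$, $a(S):=\sum_{v\in S}a_v$ and $A:=a(R)$. Fix a reference completion $x^0$.

The algorithm gathers most of the weight $A$ into small, well separated *cores* $Q_j$. Given an integer $L$, the *block* of $Q_j$ is $B_j:=Q_j^{[L]}$. We put
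$$f_j(x):=f(x_{Q_j},x^0_{R\setminus Q_j})-f(x^0),\qquad u_j:=\max_{z,F}\ \log\frac{\sum_yw(y\mid z)\,e^{F(y)+f_j(y)}}{\sum_yw(y\mid z)\,e^{F(y)}}.\tag{4}$$
Here $y$ ranges over the values of $B_j$, $z$ over those of $\partial B_j$, and $F$ over the functions of $y$ in $\mathscr L(\gamma)$. The boundary of each block is thus treated as CUR would treat it.

**Algorithm 2** *An estimate of $\Lambda(\gamma)$. The constants $\theta$ and $L$ are fixed in the proof of Theorem 6, and ball$(v,i)$ stands for $\{v\}^{[(2L+2)i]}$.*

```
1  W := the set of nodes v with a_v > 0;
2  while W is not empty {
3      v := a node of W with largest a_v;
4      i := the least i >= 0 with
             a(W ∩ ball(v,i+1)) <= (1+theta) a(W ∩ ball(v,i));
5      make W ∩ ball(v,i) a new core Q_j, and compute u_j;
6      remove ball(v,i+1) from W; }
7  A_0 := the sum of a_v over the nodes in no core;
8  return f(x^0) + A_0 + the sum of the u_j;
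```

**Theorem 6** *Fix $q$, $\beta$, $d$, a finite $\gamma\ge0$ and $\eta>0$. There are constants $\theta$ and $L$ such that, whenever $G$ has growth at most $d$, the output $\hat\Lambda$ of Algorithm 2 satisfies*
$$\Lambda(\gamma)\le\hat\Lambda\le\Lambda(\gamma+\eta).$$
*The algorithm takes $O(N+n\log n)$ arithmetic operations, where $N$ is the total size of the tables.*

We now discard $c'$ whenever $\hat\Lambda_{c',c''}<0$ for some $c''$. Definition 1 gives the following at once.

**Corollary 7** *Under the same assumptions, one call for each ordered pair of classes yields a set $\hat{\mathscr U}$ with $\mathscr U(\gamma)\subseteq\hat{\mathscr U}\subseteq\mathscr U(\gamma+\eta)$.*

## 6 Some Comments about Slightly Selective Missingness

Theorem 4 is a guarantee on the *backward* error. The computed posterior may be far from the MAR posterior. When it is, a slightly selective process moves the exact posterior about equally far. A user who cannot rule out such a process has no reason, within the model, to prefer the MAR value.

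Corollary 7 with $\gamma=0$ gives a guarantee for the pre-processing proposed in [3], on the networks that it covers. The procedure never discards a traditional class, and it discards every class that is dominated at level $\eta$.

There are three limitations. First, $\gamma$ bounds the effect of each missing value, so their joint effect may reach $\gamma n$. The processes constructed in the proofs need not hide the attributes independently. Second, positivity matters, since deterministic relations can make $\beta$ infinite. Third, the constant in Theorem 6 is very large. Algorithm 1 is much closer to practice, as it only repeats variable elimination on graphs of small treewidth.

## 7 Conclusions

We have considered positive networks with bounded numbers of states and bounded effects of single attributes. Under exact MAR, classification is hard even when the graph of the missing attributes is planar. If any fixed positive selectivity is admitted, an undominated class can be found in randomized polynomial time on every proper minor-closed family. On graphs of polynomial growth, the whole credal classification can be computed up to a tolerance on the selectivity.

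We have not proved the second statement for minor-free graphs of exponential growth. It remains open even for trees when $0<\gamma<\infty$. It would also be useful to derandomize Theorem 4.

## A Proofs and lemmas

For nonnegative functions on $\mathscr X$, let
$$D(\nu\|\rho):=\sum_x\Big(\nu\log\frac\nu\rho-\nu+\rho\Big)\ge0.$$
For mass functions this is the relative entropy. We use the inequalities of Pinsker and Hoeffding, Hoeffding's lemma, and the variational inequality $\log\mathbb E_\rho e^g\ge\mathbb E_\nu g-D(\nu\|\rho)$, which is an equality for $\nu\propto\rho e^g$ [24].

**Proof of Theorem 3** Let $\nu_0$ be uniform, and let $\nu_t$ be the law after $t$ executions of line 4. Write $K_t$ for the set frozen at step $t$, and put $h_t:=\nu_t/\mu$. Then
$$h_t(x)=\sum_y\mu(y\mid x_{K_t})\,h_{t-1}(x_{K_t},y),\tag{A.1}$$
where $y$ ranges over the values of $R\setminus K_t$.

If $v\notin K_t$, then $\|\log h_t\|_v=0$. If $v\in K_t$, changing $x_v$ changes $\mu(y\mid x_{K_t})$ by a factor of at most $e^{2\beta}$, so
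$$\|\log h_t\|_v\le\|\log h_{t-1}\|_v+2\beta.$$
No attribute is frozen in more than $k$ consecutive steps. Hence $\|\log h_t\|_v\le2k\beta$ for all $t>m$.

For $j=1,\dots,T$, let $I_j:=\{jm+1,\dots,jm+m\}$. Let $\rho_j$ be the normalized geometric mean of the laws $\nu_t$ with $t\in I_j$. Up to a constant,
$$\log\frac{\rho_j}{\mu}=\frac1m\sum_{t\in I_j}\log h_t.$$
At most $k$ terms depend on any given attribute, so this function belongs to $\mathscr L(2k^2\beta/m)$. Bounds of the form $h(x)\le e^\gamma h(y)$ are preserved by sums. Therefore $\rho:=\frac1T\sum_j\rho_j$ equals $\mu_F$ for some $F\in\mathscr L(2k^2\beta/m)$.

It remains to compare $\rho$ with the output law, which is $\frac1T\sum_j\nu_{jm+m}$. Let $\zeta_t$ be the total variation distance between $\nu_{t-1}$ and $\nu_t$. The function $h_t$ depends only on $K_t$, where these two laws have the same marginal. Hence
$$D(\nu_{t-1}\|\mu)-D(\nu_t\|\mu)=D(\nu_{t-1}\|\nu_t)\ge2\zeta_t^2.$$
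Since $\nu_0/\mu\le e^{n\beta}$, summing gives $\sum_t\zeta_t^2\le n\beta/2$.

A geometric mean of mass functions has total mass at most one. Thus both $\rho_j$ and $\nu_{jm+m}$ are pointwise at least $\min_{t\in I_j}\nu_t$. In turn,
$$\min_{t\in I_j}\nu_t\ge\nu_{jm+m}-\sum_{t\in I_j}(\nu_t-\nu_{t-1})_+,$$
and the right-hand side has total mass $1-\sum_{t\in I_j}\zeta_t$. So $\rho_j$ and $\nu_{jm+m}$ are at distance at most $\sum_{t\in I_j}\zeta_t$. Averaging over $j$ and applying the Cauchy–Schwarz inequality bounds the required distance by $\frac1T\sqrt{mT\cdot n\beta/2}$. □

**Lemma 8** *Let $f$ be a sum of functions of at most $\omega$ attributes each. Let $\nu$ be a mass function with $\log\nu\in\mathscr L(b)$. Then*
$$\nu\Big(|f|\ge\frac{\max|f|}{2(4n)^\omega}\Big)\ge(qe^b)^{-\omega}.$$

**Proof of Lemma 8** Let $M_j$ be the largest absolute value of a mixed difference
$$\sum_{Z\subseteq Y}(-1)^{|Z|}f(y_Z,x_{R\setminus Z}),\qquad|Y|=j,\quad x,y\in\mathscr X,$$
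with $M_j:=0$ for $j>n$. Then $M_0=\max|f|$ and $M_{\omega+1}=0$. Take the least $j$ with $M_{j+1}\le M_j/(2n)$. We have $j\le\omega$ and $M_j\ge M_0/(2n)^j$.

Fix $Y$, $x$ and $y$ attaining $M_j$. Changing one coordinate of $x$ outside $Y$ changes the mixed difference by at most $M_{j+1}$. Its absolute value is therefore at least $M_j/2$ for every value of $R\setminus Y$. So, for each such value, some value of $Y$ gives $|f|\ge M_j/2^{j+1}$. Its conditional probability is at least $(qe^b)^{-j}$. □

**Proof of Theorem 4** Take $K_1,\dots,K_m$ from [14], so that $k=1$. A tree decomposition of $G-K_i$ of width $O(m)$ can be found in time $2^{O(m)}$ times a polynomial [25]. To execute line 4, compute $p(c\mid e,x_{K_i})$ by variable elimination for each class. Then draw a class, and draw the remaining attributes given that class. This costs $q^{O(m)}$ times a polynomial.

Set $T:=\lceil2mn\beta/\varepsilon^2\rceil$, and let $F$ be given by Theorem 3. Make $\lceil2\varepsilon^{-2}\log(2|\mathscr C|^2/\delta)\rceil$ independent runs. Consider the functions $p(c\mid e,x)$ and their pairwise differences, which number $|\mathscr C|^2$ in all. By Theorem 3 and Hoeffding's inequality, with probability at least $1-\delta$, each has an empirical mean that differs from its $\mu_F$-mean by at most $\varepsilon$ times the length of its range. Assume this event. Taking $\pi(c)$ to be the empirical mean of $p(c\mid e,x)$ proves (i).

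For (ii) we may assume $\gamma\le1$. Take $m:=\lceil4\beta/\gamma\rceil$, so that $F\in\mathscr L(\gamma/2)$. Let $\omega$ be the number of nodes of $H$, which bounds the size of the cliques of $G$. Set
$$\kappa:=\frac{(qe^{\beta+1})^{-\omega}}{8|\mathscr C|(4n)^\omega},\qquad\varepsilon:=\frac{\gamma\kappa}{12}.$$
Then $1/\varepsilon$ is polynomial in the input size. Return a class $\hat c$ maximizing $\pi$. It satisfies $p_F(\hat c)\ge1/(2|\mathscr C|)$.

Fix another class $c$, and put
$$g(x):=p(\hat c\mid e,x)-p(c\mid e,x),\qquad f:=\log(w_{\hat c}/w_c).$$
The empirical mean of $g$ is nonnegative, so $\mathbb E_{\mu_F}g\ge-2\varepsilon\max|g|$. Let $\nu\propto w_{\hat c}e^F$. We have $|g|\le\min(1,|f|)\le2|1-e^{-f}|$. Lemma 8 therefore gives
$$\mathbb E_{\mu_F}|g|=p_F(\hat c)\,\mathbb E_\nu|1-e^{-f}|\ge\kappa\max|g|.$$

Now let $F':=F+\frac\gamma2\mathbf 1_{\{g>0\}}$, which belongs to $\mathscr L(\gamma)$. The difference $p_{F'}(\hat c)-p_{F'}(c)$ has the sign of
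$$\mathbb E_{\mu_F}\big[g\,e^{F'-F}\big]\ge\Big(1+\frac\gamma4\Big)\mathbb E_{\mu_F}g+\frac\gamma4\,\mathbb E_{\mu_F}|g|\ge\Big(\frac{\gamma\kappa}4-3\varepsilon\Big)\max|g|=0.$$
So no class dominates $\hat c$ at level $\gamma$. □

The remaining lemmas serve Theorem 6. The first shows that a tolerance on $\gamma$ pays for an error proportional to $A$.

**Lemma 9** *In the setting of Section 5, for all finite $\gamma\ge0$ and $\eta>0$ there is $\kappa=\kappa(q,\beta,d,\gamma,\eta)>0$ such that $\Lambda(\gamma+\eta)\ge\Lambda(\gamma)+\kappa A$.*

**Proof of Lemma 9** By greedy coloring, there is a set $I$ of nodes at mutual distance at least three with $a(I)\ge A/3^d$. For $v\in I$, let $P_v$ be the Markov kernel that acts as follows. With probability $s$, it replaces $x_v$ by the first value that maximizes $f$ given the other coordinates. Otherwise it does nothing. This kernel reads only $\{v\}^{[1]}$, so the kernels commute.

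Let $F$ attain $\Lambda(\gamma)$. Apply all the kernels to the measure $we^F$, and write the result as $we^{F^*}$.

Since $w$ is local, applying $P_v$ replaces $e^{F(x)}$ by a nonnegative combination of the values of $e^F$ obtained by varying $x_v$. The coefficients depend only on $\{v\}^{[1]}$. Hence $P_v$ does not increase $\|F\|_u$ for $u\notin\{v\}^{[1]}$. Any $u$ belongs to $\{v\}^{[1]}$ for at most one $v\in I$. Apply that kernel last. Just before it is applied, the bounds at $u$ and $v$ are still $\gamma$, so it multiplies the measure pointwise by a factor between $1-s$ and $1+sqe^{\beta+\gamma}$. A small enough constant $s>0$ thus ensures $F^*\in\mathscr L(\gamma+\eta)$.

Let $g_v(x)\ge0$ be the gain in $f$ from optimizing $x_v$. The gains at different nodes of $I$ add up. The kernels preserve total mass, so the denominator in (2) is unchanged. By Jensen's inequality, the logarithm of the numerator increases by at least
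$$s\sum_{v\in I}\mathbb E_\nu g_v,\qquad\text{where }\nu\propto w_{c'}e^F.$$
Finally, $g_v=a_v$ for some value of $\{v\}^{[1]}$. This value has $\nu$-probability at least $(qe^{\beta+\gamma})^{-2^d}$, which proves the claim. □

For a positive function $w$, a set $S\subseteq R$ and a nonnegative $\nu$, define
$$\Psi_S^{w,\gamma}(\nu):=\inf\big\{D(\nu\|we^F):\|F\|_v\le\gamma\text{ for all }v\in S\big\}.$$
This is a reverse information projection [26]. The problem separates over the *slices* of $\mathscr X$ obtained by fixing the coordinates outside $S$. Slices on which $\nu$ vanishes contribute zero.

If $\nu$ has positive mass on every slice, the objective is strictly convex and coercive on the feasible set. It then has a unique minimizer $\rho=we^F$, which we call the *$(S,w,\gamma)$-projection* of $\nu$. Differentiation gives
$$\sum_x(\nu-\rho)(F'-F)\le0\quad\text{for every feasible }F'.\tag{A.2}$$
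In particular, $\rho$ and $\nu$ have the same total mass.

**Lemma 10** *Let $\nu$ be positive, with $(S,w,\gamma)$-projection $\rho$, and put $\chi:=\log(\nu/\rho)$. For every nonnegative $\nu'$,*
$$\Psi_S^{w,\gamma}(\nu')-\Psi_S^{w,\gamma}(\nu)\ge\sum_x(\nu'-\nu)\chi.$$

**Proof of Lemma 10** The feasible measures $we^F$ form a convex cone. For any feasible $\rho'$, differentiating $D(\nu\|\rho+t\rho')$ at $t=0$ gives $\sum\rho'(e^\chi-1)\le0$. Hence
$$0\le D(\nu'\|\rho'e^\chi)=D(\nu'\|\rho')-\sum\nu'\chi+\sum\rho'(e^\chi-1)\le D(\nu'\|\rho')-\sum\nu'\chi.$$
Take the infimum over $\rho'$, and note that $\Psi_S^{w,\gamma}(\nu)=\sum\nu\chi$. □

In the next two lemmas, $w$ and $\tilde w$ are local, their logarithms belong to $\mathscr L(b)$, and $g:=\log(\tilde w/w)$. We also assume $0\le\gamma<\tilde\gamma$.

**Lemma 11** *Let $\nu=\tilde we^{\tilde F}$ with $\tilde F\in\mathscr L(\tilde\gamma)$, and let $we^F$ be its $(S,w,\gamma)$-projection. Then $\|F\|_v\le\tilde\gamma+2b$ for $v\in\partial S$, and $\|F-g\|_v\le\tilde\gamma$ for $v\notin S^{[1]}$.*

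**Proof of Lemma 11** Take two slices that differ only at $v\notin S$. Use the subscripts 1 and 2 for restrictions to them, regarded as functions of $x_S$. Write $\rho=we^F$. Let $M$ be the set on which $F_1-F_2$ attains its maximum $\sigma$.

If $x\in M$ and $y\notin M$ differ in one coordinate, then
$$-\gamma\le F_2(x)-F_2(y)<F_1(x)-F_1(y)\le\gamma.$$
So $F_1-t\mathbf 1_M$ and $F_2+t\mathbf 1_M$ are feasible for small $t>0$. By (A.2), $\rho_1(M)\le\nu_1(M)$ and $\rho_2(M)\ge\nu_2(M)$. Since $\rho_1=e^\sigma(w_1/w_2)\rho_2$ on $M$, it follows that
$$\sigma\le\max\log\frac{\nu_1}{\nu_2}+\max\log\frac{w_2}{w_1}\le\tilde\gamma+\max\log\frac{\tilde w_1}{\tilde w_2}+\max\log\frac{w_2}{w_1}.$$
This is at most $\tilde\gamma+2b$. If $v$ has no neighbor in $S$, the last two logarithms are constant by locality, and their sum is $g_1-g_2$. Exchanging the two slices completes the proof. □

**Lemma 12** *Let $\nu$ be a mass function, and let $\nu^*$ be its $(R,\tilde w,\tilde\gamma)$-projection. Couple $\nu$ and $\nu^*$ so as to minimize the expected number of differing coordinates. Let $\tau(S)$ be the expected number of these that lie in $S$. Then:*

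*(i) $\Psi_S^{w,\gamma}(\nu^*)\le\Psi_S^{w,\gamma}(\nu)+4b\,\tau(S^{[1]})$.*

*(ii) If $\Psi_S^{\tilde w,\gamma}(\nu)=0$, then $(\tilde\gamma-\gamma)\,\tau(S)\le4b\,\tau(\partial S)$.*

**Proof of Lemma 12** Write $\nu^*=\tilde we^{\tilde F}$. By (A.2), $\tilde F$ maximizes $\sum(\nu-\nu^*)F'$ over $F'\in\mathscr L(\tilde\gamma)$. By Kantorovich duality for the Hamming distance [27], this maximum is $\tilde\gamma\,\tau(R)$.

Let $we^F$ be the $(S,w,\gamma)$-projection of $\nu^*$. Apply Lemma 10 at $\nu^*$, where $\chi=\tilde F-(F-g)$. Bounding the contribution of $F-g$ through the coupling gives
$$\Psi_S^{w,\gamma}(\nu)-\Psi_S^{w,\gamma}(\nu^*)\ge\sum_v\big(\tilde\gamma-\|F-g\|_v\big)\,\tau(\{v\}).$$
By Lemma 11, the coefficients are nonnegative outside $S^{[1]}$. Inside $S^{[1]}$ they are at least $-4b$, because $\|g\|_v\le2b$. This proves (i).

For (ii), take $w=\tilde w$, so that $g=0$. The coefficients on $S$ are then at least $\tilde\gamma-\gamma$, and the left-hand side is at most zero. □

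**Proof of Theorem 6** *Constants.* By Lemma 9, there is a constant $\kappa>0$ with
$$\Lambda(\gamma+\eta)\ge\Lambda(\gamma+\eta/2)+\kappa A.\tag{A.3}$$
Let $\theta$ be the reciprocal of a positive integer, with $16\beta\theta\le\kappa$. Put $m:=\lceil24\beta/\eta\rceil$.

The node chosen in line 3 has the largest weight in $W$. So the index in line 4 satisfies $(1+\theta)^i\le((2L+2)i+1)^d$, whence $i=O(\log L)$. We can therefore fix $L\ge m$ so large that, on every instance,
$$|Q_j^{[L+1]}|\le L^{2d}\qquad\text{and}\qquad L^{2d}\Big(1+\frac\eta{48\beta}\Big)^{m-L}\le\theta^2.\tag{A.4}$$

*Running time.* After the tables on each clique have been merged, each $a_v$ and each core costs constant time. Indeed, for each $z$, problem (4) is a linear-fractional program of bounded size in the variables $e^{F(y)}$. Sorting the weights costs $O(n\log n)$. If $e^\gamma$ is rational, all steps can be carried out exactly on the rational numbers $e^{a_v}$ and $e^{u_j}$.

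*Reduction to the cores.* Distinct cores are at distance more than $2L+2$, so the sets $Q_j^{[L+1]}$ are disjoint. Line 4 ensures $A_0\le\theta A$. No clique meets two cores, so
$$f^\circ:=f(x^0)+\sum_jf_j$$
is the function $f$ with all coordinates outside the cores set to $x^0$. Thus $|f-f^\circ|\le A_0$. Let $\Lambda^\circ$ be defined by (2) with $we^{f^\circ}$ in place of $w_{c'}$. Then $|\Lambda-\Lambda^\circ|\le A_0$ at every level.

*First inequality.* Let $F\in\mathscr L(\gamma)$. Condition the measure $we^{F+f_1+\dots+f_{j-1}}$ on the coordinates outside $B_j$. The result is proportional to $w(y\mid z)e^{F'(y)}$ for some pair $(z,F')$ allowed in (4). So multiplying by $e^{f_j}$ multiplies the total mass by at most $e^{u_j}$. Doing this for each $j$ in turn gives $\Lambda^\circ(\gamma)\le f(x^0)+\sum_ju_j$. Hence $\Lambda(\gamma)\le\hat\Lambda$.

*Second inequality.* We build one process that nearly realizes all the optima in (4). Let $(z_j,F_j)$ attain $u_j$, and let $\rho_j\propto w(\cdot\mid z_j)e^{F_j}$ be the corresponding mass function on $B_j$. Call $Q_j$ *heavy* if $a(Q_j)>\theta$. There are at most $A/\theta$ heavy cores. Put $\nu_j\propto\rho_je^{f_j}$ for heavy cores, and $\nu_j:=\rho_j$ for the others. In both cases
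$$u_j\le\mathbb E_{\nu_j}f_j-D(\nu_j\|\rho_j)+\theta\,a(Q_j).\tag{A.5}$$
For heavy cores this follows from the variational identity. For the others it follows from Hoeffding's lemma, since $f_j$ varies by at most $a(Q_j)\le\theta$.

Let $\nu$ draw the blocks independently from the $\nu_j$, with the values $z_j$ on their boundaries and $x^0$ elsewhere. Set
$$\tilde w:=w\exp\Big(\sum_{j\text{ heavy}}f_j\Big),\qquad\tilde\gamma:=\gamma+\frac\eta4,\qquad b:=3\beta.$$
The function $\tilde w$ is local, and $\log\tilde w\in\mathscr L(b)$ because $a_v\le2\beta$. Let $\nu^*$ and $\tau$ be as in Lemma 12.

If $S\subseteq B_j$, then $\nu$ is proportional to $\tilde we^{F_j}$ on each slice, so $\Psi_S^{\tilde w,\gamma}(\nu)=0$. Lemma 12(ii) gives
$$\tau(Q_j^{[i+1]})\ge\Big(1+\frac\eta{48\beta}\Big)\tau(Q_j^{[i]})\qquad(0\le i\le L).$$
By (A.4), $\tau(Q_j^{[m]})\le\theta^2$ for every $j$. In particular,
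$$\mathbb E_{\nu^*}f_j\ge\mathbb E_{\nu_j}f_j-\theta\,a(Q_j).\tag{A.6}$$

Let $Q$ be the union of the heavy cores, so that $\tau(Q^{[m]})\le\theta A$. For $0\le i<m$, put $S_i:=Q^{[i]}$, and let $we^{F^{(i)}}$ be the $(S_i,w,\gamma)$-projection of $\nu^*$. Comparing $\nu$ with the measure built in the same way from the $\rho_j$ shows that $\Psi_{S_i}^{w,\gamma}(\nu)\le\sum_jD(\nu_j\|\rho_j)$. By Lemma 12(i),
$$D(\nu^*\|we^{F^{(i)}})\le\sum_jD(\nu_j\|\rho_j)+12\beta\theta A.\tag{A.7}$$

The ratio $\tilde w/w$ depends only on $Q$. By Lemma 11, therefore, $\|F^{(i)}\|_v\le\tilde\gamma$ except on $\partial S_i$, where the bound is $\tilde\gamma+6\beta$. The sets $\partial S_i$ are disjoint. Hence
$$\bar F:=\frac1m\sum_{i<m}F^{(i)}\in\mathscr L\Big(\tilde\gamma+\frac{6\beta}m\Big)\subseteq\mathscr L\Big(\gamma+\frac\eta2\Big).$$
By convexity in $F$, (A.7) also holds for $\bar F$. Normalizing $we^{\bar F}$ to a mass function $\bar\rho$ can only decrease the divergence. The variational inequality and (A.5)–(A.7) now yield
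$$\Lambda^\circ\Big(\gamma+\frac\eta2\Big)\ge\mathbb E_{\nu^*}f^\circ-D(\nu^*\|\bar\rho)\ge f(x^0)+\sum_ju_j-(2+12\beta)\theta A.$$
Since $A_0\le\theta A$ and $\beta\ge1$, we obtain $\hat\Lambda\le\Lambda(\gamma+\eta/2)+16\beta\theta A$. By (A.3), this is at most $\Lambda(\gamma+\eta)$. □

## References

[1] R. J. A. Little, D. B. Rubin, Statistical Analysis with Missing Data, Wiley, New York, 1987.

[2] G. de Cooman, M. Zaffalon, Updating beliefs with incomplete observations, Artificial Intelligence 159 (2004) 75–125.

[3] A. Antonucci, M. Zaffalon, Fast algorithms for robust classification with Bayesian nets, International Journal of Approximate Reasoning 44 (2007) 200–223.

[4] M. Zaffalon, E. Miranda, Conservative inference rule for uncertain reasoning under incompleteness, Journal of Artificial Intelligence Research 34 (2009) 757–821.

[5] D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci, Probabilistic inference in credal networks: new complexity results, Journal of Artificial Intelligence Research 50 (2014) 603–637.

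[6] D. D. Mauá, C. P. de Campos, M. Zaffalon, Updating credal networks is approximable in polynomial time, International Journal of Approximate Reasoning 53 (2012) 1183–1199.

[7] V. Chandrasekaran, N. Srebro, P. Harsha, Complexity of inference in graphical models, in: UAI 2008.

[8] K. Jung, D. Shah, Local algorithms for approximate inference in minor-excluded graphs, in: NIPS 2007.

[9] L. A. Goldberg, M. Jerrum, C. McQuillan, Approximating the partition function of planar two-state spin systems, Journal of Computer and System Sciences 81 (2015) 330–358.

[10] P. R. Rosenbaum, Sensitivity analysis for certain permutation inferences in matched observational studies, Biometrika 74 (1987) 13–26.

[11] A. Ghosh, R. Kleinberg, Inferential privacy guarantees for differentially private mechanisms, in: ITCS 2017, arXiv:1603.01508.

[12] C. S. Jensen, U. Kjærulff, A. Kong, Blocking Gibbs sampling in very large probabilistic expert systems, International Journal of Human-Computer Studies 42 (1995) 647–666.

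[13] B. S. Baker, Approximation algorithms for NP-complete problems on planar graphs, Journal of the ACM 41 (1994) 153–180.

[14] E. D. Demaine, M. Hajiaghayi, K. Kawarabayashi, Algorithmic graph minor theory: decomposition, approximation, and coloring, in: FOCS 2005, pp. 637–646.

[15] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, in: FOCS 2024, arXiv:2405.20849.

[16] Y. Bilu, N. Linial, Are stable instances easy?, Combinatorics, Probability and Computing 21 (2012) 643–660.

[17] K. Makarychev, Y. Makarychev, Certified algorithms: worst-case analysis and beyond, in: ITCS 2020.

[18] H. Angelidakis, P. Awasthi, A. Blum, V. Chatziafratis, C. Dan, Bilu–Linial stability, certified algorithms and the independent set problem, in: ESA 2019.

[19] B. M. Bumpus, B. M. P. Jansen, J. Venne, Fixed-parameter tractable certified algorithms for covering and dominating in planar graphs and beyond, in: SWAT 2024.

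[20] H. Lang, D. Sontag, A. Vijayaraghavan, Optimality of approximate inference algorithms on stable instances, in: AISTATS 2018.

[21] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[22] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998) 501–555.

[23] C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, Journal of Computer and System Sciences 43 (1991) 425–440.

[24] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[25] N. Robertson, P. D. Seymour, Graph minors XIII: the disjoint paths problem, Journal of Combinatorial Theory B 63 (1995) 65–110.

[26] I. Csiszár, F. Matúš, Information projections revisited, IEEE Transactions on Information Theory 49 (2003) 1474–1490.

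[27] C. Villani, Optimal Transport: Old and New, Springer, 2009.
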